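# PDE-regularised spatial quantile regression in a strong current

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study spatial quantile regression with regularisation $\lambda\int_\Omega(-\Delta f+\eta\,v\cdot\nabla f)^2$ and homogeneous Neumann conditions, on a smooth planar domain that a smooth current $v$ enters through the boundary. The transport term is intended to smooth along streamlines. We determine what it does as $\eta\to\infty$, for fixed data and without discretisation. We assume that, from a dense set of locations, moving upstream and sliding along the inflow boundary leads to one of finitely many non-degenerate points of normal inflow. These points divide the domain into basins, each with two halves. When the data lie in the halves and sample all of them, the estimator becomes piecewise constant if $\lambda\eta\to\infty$ and $\log\lambda=o(\eta)$. Its limit points are sample quantiles of the half-basins for $\lambda\ll\eta^{-1/2}$, and of the basins for $\lambda\gg\eta^{-1/2}$. At the threshold, the halves are coupled through an explicit constant. For $\lambda$ of order $1/\eta$, and data whose streamlines lead directly to the inflow arcs adjacent to those points, the limit is a one-dimensional spline, weighted by the angle and speed of the inflow. Finally, for fixed $\lambda$, one observation near an unsampled basin can make the estimator exponentially large on that basin.

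*Keywords:* Boundary layers, Differential penalisation, Large advection, Quantile smoothing, Reflected diffusions
*2020 MSC:* Primary 62G08, Secondary 35B25, 60J60

## 1. Introduction

This work concerns the effect of a known current on the estimation of a quantile surface. Castiglione, Arnone, Bernardi, Farcomeni and Sangalli [6] estimate such surfaces by penalising the misfit of a Partial Differential Equation (PDE), building on the linear models of [3, 17]. In their analysis of sea surface conductivity around Florida, the operator is $-\Delta+\eta\,v\cdot\nabla$, where $v$ is the velocity of the Gulf Stream, and the boundary conditions are of Neumann type. The weight $\eta$ is estimated by the method of [5]; see also [18].

It is natural to ask what the estimator becomes when the current dominates. One expects a surface that is constant along streamlines and smooth across them. A regional study area, however, is usually a window that the current enters and leaves. We show that the Neumann condition at the entrance can then decide the whole shape of the estimate.

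For a simple instance, take a uniform horizontal current in the unit disc, with data on both sides of the horizontal diameter and none on it. For fixed $\lambda$, the estimator tends to a single sample quantile. For $\lambda=\eta^{-3/4}$, it tends to one sample quantile on the upper half-disc and another on the lower half-disc. Neither the data nor the current singles out the front between them. It is the streamline through the point where the boundary is perpendicular to the incoming flow.

The statistical theory of PDE penalties that we know of keeps the operator fixed. This is the case for the asymptotics in [2, 6], and for the effective dimension and minimax results in [9, 10]. Large drifts have instead been studied in analysis and probability. For incompressible drifts tangent to the boundary, the relevant limits are governed by functions constant along streamlines [4, 8]. For gradient drifts with Neumann conditions, the limit of the principal eigenvalue is determined at local extrema of the potential [7], and several wells produce exponentially small eigenvalues [14]. Small-noise reflected diffusions and their basins of attraction are treated in [1, 11], and Neumann boundary layers in [12].

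The basins and the layers used below are thus classical objects. A regression penalty, however, depends on the singular values of the operator in unweighted $L^2$, which these eigenvalue results do not determine. We obtain sharp estimates in that norm. They reveal a division of each basin into two halves, and the scales $1/\eta$ and $1/\sqrt\eta$, which to our knowledge have not been identified before. Under the geometric and sampling assumptions of Section 2, the limits for fixed data are as follows.

| Smoothing parameter | Limit of the estimator |
|---|---|
| $\lambda\eta\to0$ | interpolation of the data |
| $\lambda\eta\to\theta\in(0,\infty)$ | a spline on the inflow boundary, carried along streamlines |
| $\eta^{-1}\ll\lambda\ll\eta^{-1/2}$ | one sample quantile per half-basin |
| $\lambda\sqrt\eta\to\theta\in(0,\infty)$ | two coupled constants per basin |
| $\lambda\gg\eta^{-1/2}$, $\log\lambda=o(\eta)$ | one sample quantile per basin |

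The first two rows require that the streamline through each datum lead directly to an inflow arc adjacent to a point of normal inflow (Assumption 4). The first row also requires these streamlines to be distinct. We also prove oscillation bounds that are uniform in the sample size, and show that the estimator can diverge exponentially on an unsampled basin.

Section 2 introduces the model and the geometry of the current. Section 3 analyses the regularisation, and Section 4 derives the limits of the estimator. Section 5 works out examples, and Section 6 discusses the scope of the results. The proofs are collected in the Appendix.

## 2. Spatial quantile regression model with transport

### 2.1. Estimation problem

Let $\Omega\subset\mathbb R^2$ be a bounded connected open set with $C^\infty$ boundary and outward normal $\nu$. Let $v$ be a $C^\infty$ vector field on $\bar\Omega$, not necessarily incompressible. We observe $y_1,\dots,y_n\in\mathbb R$ at $p_1,\dots,p_n\in\Omega$. Fix $\alpha\in(0,1)$, let $\rho_\alpha(x)=\frac12|x|+(\alpha-\frac12)x$, and set $\mathcal F=\{f\in H^2(\Omega):\partial_\nu f=0\text{ on }\partial\Omega\}$. Define

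$$
P_\eta(f)=\int_\Omega(-\Delta f+\eta\,v\cdot\nabla f)^2,\qquad
J(f)=\frac1n\sum_{i=1}^n\rho_\alpha(y_i-f(p_i))+\frac\lambda2P_\eta(f).
$$

**Problem 1.** Find $\hat f\in\mathcal F$ minimising $J$.

This is the problem of [6] for their equation (17), without covariates. The differential operator is Fredholm from $\mathcal F$ to $L^2(\Omega)$, and its kernel consists of the constants. Hence $J$ is coercive, as well as convex and continuous, and a minimiser exists. All our statements hold for any choice of it. The parameter $\lambda>0$ may depend on $\eta$.

A *sample quantile* of a set of responses is a minimiser of $z\mapsto\sum\rho_\alpha(y_i-z)$ over that set.

### 2.2. Upstream flow and basins

Let $s$ be arclength on $\partial\Omega$ and $\nu^\perp$ the corresponding unit tangent. Put

$$
\beta=-v\cdot\nu,\qquad w=v\cdot\nu^\perp,\qquad \Gamma=\{\beta>0\}\subset\partial\Omega .
$$

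Thus $\Gamma$ is the inflow boundary. The *upstream flow* $\Phi_t$ is the flow of $-v$ with normal reflection [15]. It has velocity $-v$ outside $\Gamma$, and it slides along $\Gamma$ according to $\dot s=-w(s)$. Its *rest points* are the zeros of $v$ and the zeros of $w$ in $\Gamma$. They form a closed set.

A *head* is a point $a\in\Gamma$ with $w(a)=0$ and $w'(a)>0$. Its *basin* is the set of $p\in\bar\Omega$ such that $\Phi_tp\to a$.

**Assumption 1.** There are heads $a_1,\dots,a_m$ whose basins $B_1,\dots,B_m$ have dense union in $\bar\Omega$.

This assumption is in force throughout. It allows non-convex domains, islands, coasts along which the current is tangent, and paths that leave and rejoin the boundary. It excludes regions filled by closed streamlines.

Let $I_j^+$ and $I_j^-$ be the two maximal open arcs issuing from $a_j$ on which $\beta>0$ and $w\ne0$, and let $I$ be the union of all these arcs. The *half-basin* $B_j^\pm$ is the set of points whose path reaches $I_j^\pm$. The remaining points of $B_j$ reach $a_j$ in finite time. A point $p\in\Omega$ is *direct* if its path first meets $\partial\Omega$ at a point $p^*\in I$, called its *entry point*.

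A path that starts near $\Gamma$ reaches it in a time proportional to its distance, and then follows $\dot s=-w$. Together with the continuity of $\Phi$, this gives three facts:

- basins and half-basins are open in $\bar\Omega$;
- $\Phi_t\to a_j$ uniformly on compact subsets of $B_j$;
- for large $t$, $\Phi_t$ maps a given compact subset of $B_j^\pm$ into $I_j^\pm$.

We use three sampling conditions, of increasing strength.

**Assumption 2.** Each $p_i$ lies in a basin, and each basin contains some $p_i$.

**Assumption 3.** Each $p_i$ lies in a half-basin, and each half-basin contains some $p_i$.

**Assumption 4.** Assumption 3 holds, and each $p_i$ is direct.

## 3. Asymptotic behaviour of the regularisation

For $f\in\mathcal F$, write

$$
N(f)=\{P_\eta(f)/\eta\}^{1/2},\qquad Z(f)=\max_j|f(a_j)|,\qquad \operatorname{osc}_Kf=\max_Kf-\min_Kf .
$$

**Proposition 1.** *Let $K$ be a compact subset of a basin. There exist $C,c>0$ such that, for all large $\eta$ and all $f\in\mathcal F$,*

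$$
\operatorname{osc}_Kf\le C\eta^{1/4}N(f)+e^{-c\eta}Z(f). \tag{1}
$$

*If $K$ is contained in a half-basin, then*

$$
\operatorname{osc}_Kf\le CN(f)+e^{-c\eta}Z(f). \tag{2}
$$

A unit variation within a half-basin therefore costs at least order $\eta$, even for a field that is constant along streamlines away from the boundary. A step between the two halves of a basin is cheaper, and its cost can be computed. Fix points $q_j^\pm\in B_j^\pm$ and define, for $z=(z_j^\pm)\in\mathbb R^{2m}$,

$$
Q_\eta(z)=\min\{P_\eta(f):f\in\mathcal F,\ f(q_j^\pm)=z_j^\pm\text{ for all }j\},\qquad
k_j=\frac4{\beta(a_j)}\Big(\frac{w'(a_j)}{\pi}\Big)^{3/2}.
$$

**Proposition 2.** *There exists $c>0$ such that, as $\eta\to\infty$ and uniformly in $z$,*

$$
Q_\eta(z)=(1+o(1))\sqrt\eta\,\sum_{j=1}^mk_j(z_j^+-z_j^-)^2+O(e^{-c\eta}|z|^2).
$$

In particular, steps between different basins cost exponentially little. Proposition 1 also has a consequence that does not require the sample to be fixed.

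**Corollary 1.** *Let $n$ and the data vary with $\eta$. Suppose that, for a constant $R$, we have $n^{-1}\sum|y_i|\le R$, and that each basin has a fixed compact subset containing at least $n/R$ locations. Then, for all large $\eta$ and every $\lambda>0$,*

$$
\operatorname{osc}_K\hat f\le C(\lambda\sqrt\eta)^{-1/2}+e^{-c\eta}
\qquad\text{and}\qquad
\operatorname{osc}_{K'}\hat f\le C(\lambda\eta)^{-1/2}+e^{-c\eta},
$$

*for compact subsets $K$ of a basin and $K'$ of a half-basin. The constants do not depend on $n$ or $\lambda$.*

So, if $\lambda\eta\to\infty$, no sample size allows the estimator to recover a quantile field that varies within a half-basin.

## 4. Strong-current properties of the estimator

The data are now fixed. Since quantile problems may have several solutions, convergence is meant *up to subsequences*: every sequence $\eta\to\infty$ has a subsequence along which the conclusion holds. If the limit problem has a unique solution, the whole family converges.

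**Theorem 1.** *Under Assumptions 1 and 2, let $\lambda\sqrt\eta\to\infty$ and $\log\lambda=o(\eta)$. Then, up to subsequences, $\hat f$ converges locally uniformly on each $B_j$ to a sample quantile of $\{y_i:p_i\in B_j\}$.*

This covers every fixed $\lambda$. Less smoothing splits each basin in two.

**Theorem 2.** *Under Assumptions 1 and 3, let $\lambda\eta\to\infty$ and $\lambda\sqrt\eta\to\theta\in[0,\infty)$. Then, up to subsequences, $\hat f$ converges locally uniformly on each $B_j^\pm$ to a constant $z_j^\pm$. The vector $z$ minimises*

$$
\frac1n\sum_{j,\pm}\ \sum_{p_i\in B_j^\pm}\rho_\alpha(y_i-z_j^\pm)+\frac\theta2\sum_{j=1}^mk_j(z_j^+-z_j^-)^2. \tag{3}
$$

*For $\theta=0$, each $z_j^\pm$ is a sample quantile of its half-basin.*

Smoothing across streamlines appears at the scale $\lambda\asymp1/\eta$. For $\varphi\in H^1_{\rm loc}(I)$, let

$$
\mathcal E(\varphi)=\int_I\frac{w^2}{\beta}\,\varphi'(s)^2\,ds .
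$$

**Theorem 3.** *Under Assumptions 1 and 4, let $\lambda\eta\to\theta\in(0,\infty)$. Then, up to subsequences, $\hat f(p)\to\varphi(p^*)$ at every direct point $p$, where $\varphi$ minimises*

$$
\frac1n\sum_{i=1}^n\rho_\alpha(y_i-\varphi(p_i^*))+\theta\,\mathcal E(\varphi) \tag{4}
$$

*over $H^1_{\rm loc}(I)$. If instead $\lambda\eta\to0$ and the entry points $p_i^*$ are distinct, then $\hat f(p_i)\to y_i$ for all $i$.*

The limiting penalty is of first order and involves only the current at the inflow boundary. It is insensitive to how close two streamlines come inside the domain.

The last result shows that the requirement of sampling every basin cannot simply be dropped.

**Theorem 4.** *Let Assumption 1 hold with $m\ge2$, and let $\lambda$ be fixed. Suppose that $p_2,\dots,p_n$ lie in $B_2\cup\dots\cup B_m$, and that each of these basins contains one of them. There exists $\delta>0$, depending only on $\Omega$, $v$ and these locations, with the following property.*

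*Let $p_1\in B_l$, $l\ge2$, lie at distance less than $\delta$ from $B_1$, and let $y_1$ not be a sample quantile of the other responses in $B_l$. Then there exists $c>0$ such that, on each compact subset of $B_1$, $|\hat f|\ge e^{c\eta}$ for all large $\eta$.*

The admissible positions of $p_1$ form a non-empty open set, because $\bar\Omega$ is connected and the basins have dense union.

**Remark 1 (Other losses).** The proofs of Theorems 1–4 use only that the loss is convex, non-negative and vanishes only at zero. They therefore apply to the least squares model of [3], with sample means in place of sample quantiles.

## 5. Examples

Let $v=(1,0)$, and let the smooth domain be $\Omega=\{t_0<x_2<t_1,\ l_-(x_2)<x_1<l_+(x_2)\}$. Suppose that $l_-$ is smooth and has finitely many critical points, all non-degenerate.

The heads correspond to the local minima of $l_-$. The horizontal lines through its local maxima separate the basins, and those through its local minima split them into halves. Assumption 1 holds, and every point of $\Omega$ off these lines is direct. Using $x_2$ as a coordinate,

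$$
k_j=4\big(l_-''/\pi\big)^{3/2}\ \text{ at the }j\text{-th minimum},\qquad
\mathcal E(\varphi)=\int\frac{(l_-')^2}{1+(l_-')^2}\,\varphi'(x_2)^2\,dx_2 .
$$

The limiting partition is thus determined by the wiggles of the upstream boundary. Reversing the current replaces $l_-$ with $-l_+$, and in general changes the partition. Yet the fourth-order operator $\Delta^2-\eta^2\partial_1^2$ associated with the penalty is the same for both directions.

For the unit disc there is one basin, with $k_1=4\pi^{-3/2}$ and $\mathcal E(\varphi)=\int_{-1}^1x_2^2\,\varphi'(x_2)^2dx_2$.

**Corollary 2.** *On the unit disc, the smallest positive singular value in $L^2$ of $-\Delta+\eta\,\partial_1$, with Neumann conditions, is asymptotic to $4\pi^{-5/4}\eta^{1/4}$.*

## 6. Discussion and future works

Under our assumptions, a dominant transport term smooths across streamlines in a way dictated by the Neumann condition at the inflow. When that boundary is the edge of an arbitrary study window, so are the resulting fronts. The basins can be computed from $v$ before any fit, which shows where such fronts may appear and whether a basin lacks data.

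The results are asymptotic in $\eta$ and concern the infinite-dimensional estimator. The mechanism acts in a layer of width $1/\eta$, which a fixed mesh eventually fails to resolve. We have not checked Assumption 1 for the Gulf Stream data of [6], and we make no claim about the estimates reported there.

Closed eddies, corners, and the regime of Theorem 3 for indirect locations remain to be treated. A possible remedy also deserves study, namely imposing $v\cdot\nabla f=0$ on the open boundary. Every $H^2$ field that is constant along streamlines satisfies this condition, and its penalty does not depend on $\eta$.

## Appendix

Put $\varepsilon=1/\eta$, $\mathcal L=-\varepsilon\Delta+v\cdot\nabla$ and $g=\mathcal Lf$. Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\Omega)$, so that $N=N(f)=\varepsilon^{-1/2}\|g\|$. The trace of $f$ on $\partial\Omega$ is denoted by $F$.

Throughout, $\varepsilon$ is small. Constants $C,c>0$ may change from line to line. They may depend on the fixed sets and times in play, but not on $\varepsilon$ or $f$. The symbol $\mathsf e$ stands for a term bounded by $e^{-c/\varepsilon}\|f\|_\infty$. An event is *negligible* if its probability is at most $e^{-c/\varepsilon}$, uniformly over the starting points considered. Estimates are proved for smooth $f\in\mathcal F$ and extend by density.

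### A.1. The reflected diffusion

Let $X$ solve $dX=-v(X)dt+\sqrt{2\varepsilon}\,d\mathcal W-\nu(X)d\ell$ in $\bar\Omega$, where $\mathcal W$ is a Brownian motion and $\ell$ increases only on $\partial\Omega$ [15]. Let $S_t$ be its semigroup. For bounded stopping times $\sigma$, Itô's formula gives

$$
f(x)=\mathbb E_xf(X_\sigma)+\mathbb E_x\int_0^\sigma g(X_t)\,dt. \tag{5}
$$

The Neumann heat kernel of $\Omega$ satisfies the Gaussian bounds [13]

$$
(Ct)^{-1}e^{-C|x-y|^2/t}\le\mathsf k_t(x,y)\le Ct^{-1}e^{-|x-y|^2/(Ct)},\qquad0<t\le1. \tag{6}
$$

Let $\mathbb E^0$ refer to the process with $v=0$, whose transition density is $\mathsf k_{\varepsilon t}$. If $\xi\ge0$ depends on the path up to time $t$, Girsanov's theorem and the Cauchy–Schwarz inequality give

$$
(\mathbb E\xi)^2\le e^{Ct/\varepsilon}\,\mathbb E^0\xi^2,\qquad(\mathbb E^0\xi)^2\le e^{Ct/\varepsilon}\,\mathbb E\xi^2. \tag{7}
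$$

The first lemma is standard. Its proof uses the weight of [15] and Bernstein's method.

**Lemma 1.**

*(a) For fixed $T,\delta>0$, the event $\sup_{t\le T}|X_t-\Phi_tX_0|>\delta$ is negligible. Moreover, $\Phi$ is continuous.*

*(b) There exists $C$, independent of $\delta\le1$, such that $\mathbb P_x(X_\delta\in D)\ge e^{-C\delta/\varepsilon}$ whenever the disc $D\subset\Omega$ is contained in the ball $B(x,\delta)$ and $\varepsilon\le\varepsilon_0(D,\delta)$.*

*(c) For continuous $u_0$ and $0<t\le1$, $\|\nabla S_tu_0\|_\infty\le C(\varepsilon t)^{-1/2}\|u_0\|_\infty$.*

**Proof.** Fix a smooth function $\psi$ whose normal derivative is a large positive constant.

(a) Let $x_t=\Phi_tX_0$ and $Y=e^{\psi(X_t)+\psi(x_t)}|X_t-x_t|^2$. We have $(y-x)\cdot\nu(x)\le C|x-y|^2$ for $x\in\partial\Omega$ and $y\in\bar\Omega$, so both reflection terms in $dY$ are non-positive. Hence $dY\le C(Y+\varepsilon)dt+dM$, where $M$ is a martingale with $d\langle M\rangle\le C\varepsilon\,dt$. Gronwall's lemma and the exponential martingale inequality give the claim. The same computation for two deterministic paths gives continuity.

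(b) Combine the lower bound in (6) with the second inequality in (7).

(c) Let $u=S_tu_0$ and $Y=e^{-\psi}|\nabla u|^2$. Differentiating the Neumann condition tangentially gives $\partial_\nu|\nabla u|^2\le C|\nabla u|^2$, so $\partial_\nu Y\le0$. In the interior,

$$
(\partial_t+\mathcal L)|\nabla u|^2\le-2\varepsilon|D^2u|^2+C|\nabla u|^2 .
$$

The Hessian term absorbs the cross term with $\nabla\psi$, so $(\partial_t+\mathcal L)Y\le CY$. Also $(\partial_t+\mathcal L)u^2=-2\varepsilon|\nabla u|^2$. Thus $\varepsilon tY+C'u^2$ is a subsolution for large $C'$, and the maximum principle applies. □

Extend $v$ smoothly to the plane, with compact support. Until the hitting time $\tau$ of $\partial\Omega$, the process $X$ coincides with the unreflected diffusion. The latter satisfies Lemma 1(a) with the flow of $-v$ in place of $\Phi$, and this flow crosses $\Gamma$ transversally. Therefore:

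**(H)** From a point within a small distance $\delta$ of a compact arc of $\Gamma$, we have $\tau\le C\delta$ and $|X_\tau-X_0|\le C\delta$ outside a negligible event. From a direct point $p$, we have $\tau\le C$ and $|X_\tau-p^*|\le\delta$ outside a negligible event, for every fixed $\delta>0$.

**Lemma 2.** *Fix $T_0$ and let $\varepsilon\le T\le T_0$. Uniformly in $x$:*

*(a) $\mathbb E_x\int_0^T|g(X_t)|dt\le CT\varepsilon^{-1/2}N$;*

*(b) $\mathbb E_x\int_0^T|g1_K|(X_t)dt\le CN$, if $K$ is compact and contains no rest point;*

*(c) $\mathbb E_x\int_0^{\tau\wedge T}|g(X_t)|dt\le CN$.*

*For a fixed direct point $x$, the bound in (c) improves to $o(1)N$, uniformly in $g$.*

**Proof.** Let $H(x)=\mathbb E_x\int_0^\varepsilon|g(X_t)|dt$. For $t\le\varepsilon$, (6) gives $\mathsf k_{\varepsilon t}(x,y)\le C(\varepsilon t)^{-1}e^{-|x-y|/\varepsilon}$. Since $\int_0^\varepsilon(\varepsilon t)^{-1/2}dt=2$, (7) yields

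$$
H(x)^2\le C\int_\Omega e^{-|x-y|/\varepsilon}g(y)^2dy .
$$

Part (a) follows by the Markov property.

For (b), replace $g$ by $g1_K$. The Markov property and the Cauchy–Schwarz inequality give

$$
\mathbb E_x\int_0^T|g(X_t)|dt\le H(x)+\frac1\varepsilon\mathbb E_x\int_0^TH(X_t)dt
\le C\|g\|\Big\{1+\frac1\varepsilon\Big(\sup_{y\in K}\mathbb E_x\int_0^Te^{-|X_t-y|/\varepsilon}dt\Big)^{1/2}\Big\}.
$$

It suffices to bound the supremum by $C\varepsilon$.

Each $y_0\in K$ has a neighbourhood on which $d\cdot v\ge2a$, and $d\cdot\nu\ge0$ at boundary points, for some unit vector $d$ and some $a\in(0,1]$. Indeed, take $d$ proportional to $v(y_0)$ if $y_0\in\Omega$, and to $v/|v|+\nu$ at $y_0$ otherwise. The latter vector is non-zero because $y_0$ is not a rest point.

Let $\zeta\ge0$ be a smooth cutoff in this neighbourhood, equal to one near $y_0$. Let $\vartheta(0)=0$ and $\vartheta'(t)=1/\cosh(at/\varepsilon)$. For $y$ near $y_0$, the function $u(x)=\zeta(x)\vartheta(d\cdot(x-y))$ satisfies

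$$
|u|\le C\varepsilon,\qquad\partial_\nu u\ge-C\varepsilon,\qquad
\mathcal Lu\ge a\zeta\vartheta'-C\varepsilon\ge ae^{-|x-y|/\varepsilon}-C\varepsilon .
$$

Itô's formula for $\psi$ gives $\mathbb E\ell_T\le C$. Itô's formula for $u$ then gives the required bound for such $y$. A finite covering of $K$ proves (b).

For (c), the unreflected diffusion has transition density at most $C/(\varepsilon t)$ for $t\le T_0$. This is Nash's estimate [16]; the drift enters its energy argument only through the bounded function $\operatorname{div}v$. Hence, for every event $E$,

$$
\mathbb E_x[\,|g(X_t)|;\ t<\tau,\ E\,]\le Ct^{-1/2}N\,\mathbb P_x(E)^{1/2}.
$$

Integration in $t$ proves (c).

Now let $x$ be direct. Its unreflected flow line $x_t$ is an embedded arc up to a time $t_1$ at which it lies outside $\bar\Omega$. The event $\tau>t_1$ is negligible. So is the event that $|X_t-x_t|>\delta$ for some $t\le\tau\wedge t_1$. Up to $e^{-c/\varepsilon}N$, the expectation in (c) is therefore at most

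$$
C\varepsilon^{-1/2}\int_0^{t_1}t^{-1/2}\|g\|_{L^2(\Omega\cap B(x_t,\delta))}\,dt .
$$

The flow line spends time at most $C\delta$ in any ball of radius $\delta$. Splitting the integral at $t=\delta$ and using the Cauchy–Schwarz inequality, we obtain the bound $C\{\delta\log(1/\delta)\}^{1/2}N$. Since $\delta$ is arbitrary, the last claim follows. □

**Lemma 3.** *Let $K\subset B_j$ be compact, and let $A$ be a compact arc of $I_j^-\cup\{a_j\}\cup I_j^+$ with $a_j$ in its interior. Then*

$$
\operatorname{osc}_Kf\le\operatorname{osc}_AF+CN+\mathsf e .
$$

*If $K\subset B_j^\pm$, the same inequality holds for some compact arc $A\subset I_j^\pm$.*

**Proof.** In the first case, let $U$ be a small closed neighbourhood of $a_j$, and take $T$ with $\Phi_TK\subset\operatorname{int}U$. In the second, take $T$ with $\Phi_TK\subset I_j^\pm$, an arc $A$ containing $\Phi_TK$ in its interior, and a small closed neighbourhood $U$ of $\Phi_TK$. In both cases, the paths from $K$ up to time $T$ stay at a positive distance from the rest points outside $\operatorname{int}U$.

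For $x\in K$, apply (5), stopping at time $T$, on entering $U$, or on straying a small fixed distance from $\Phi_tx$, whichever comes first. By Lemmas 1(a) and 2(b), $f(x)$ is within $CN+\mathsf e$ of $[\min_Uf,\max_Uf]$.

For $x\in U$, apply (5) with $\sigma=\tau\wedge1$. By (H) and Lemma 2(c), $f(x)$ is within $CN+\mathsf e$ of $[\min_AF,\max_AF]$. □

### A.2. Reduction to the inflow boundary

Near $\partial\Omega$, use the coordinates $(s,r)$, where $r$ is the distance to the boundary. The area element is $G\,ds\,dr$, with $G=1+O(r)$, and

$$
\mathcal Lf=-\varepsilon f_{rr}+b_1f_r-\varepsilon G^{-2}f_{ss}+b_2f_s .
$$

Each of $b_1-\beta(s)$ and $b_2-w(s)$ is $r$ times a smooth function plus $\varepsilon$ times a smooth function.

Fix a smooth cutoff $\zeta(r)$ in this collar, equal to one near $r=0$. Let $\chi$ be a Lipschitz function supported in a compact arc of $\Gamma$, with $\chi'$ of bounded variation. Define

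$$
\omega(s,r)=\frac{\beta(s)}\varepsilon e^{-\beta(s)r/\varepsilon}\zeta(r),\qquad
\Psi_\chi=\frac{\chi\omega}{G},\qquad
\mathcal A\chi=-(\varepsilon\chi'+w\chi)',
$$

$$
[\chi]=\int\big\{|\chi|+(|w|+\sqrt\varepsilon)|\chi'|+\varepsilon|\chi''|\big\}.
$$

Integration in $r$ gives

$$
\varepsilon\langle\Psi_\chi,\Psi_{\tilde\chi}\rangle=\frac12\int\beta\chi\tilde\chi\,(1+O(\varepsilon))\,ds. \tag{8}
$$

**Lemma 4.** *Let $V$ be a compact neighbourhood in $\bar\Omega$ of a compact arc of $\Gamma$. For every $\chi$ supported in that arc,*

$$
\Big|\langle\Psi_\chi,g\rangle-\int F\,\mathcal A\chi\Big|\le C\varepsilon^{1/6}[\chi]\,R,\qquad R=N+\operatorname{osc}_Vf+\mathsf e .
$$

**Proof.** By mollification, we may assume that $\chi$ is smooth. After subtracting a constant, we may assume that $|f|\le\operatorname{osc}_Vf$ on $V$.

Take $T=\varepsilon^{2/3}$ and write $f=S_Tf+\int_0^TS_tg\,dt$. The integral is $O(\varepsilon^{1/6}N)$ by Lemma 2(a). Near the arc, Lemma 1(a) allows us to replace $f$ in $S_Tf$ by a continuous truncation supported in $V$, with error $\mathsf e$. By Lemma 1(c), the resulting function has Lipschitz constant at most $C\varepsilon^{-5/6}\operatorname{osc}_Vf$.

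Hence $|f(s,r)-F(s)|\le C\varepsilon^{1/6}(1+r/\varepsilon)R$ for $s$ in the arc and $r$ below a fixed bound. Larger values of $r$ contribute only $\mathsf e$ to the next integral, so

$$
\int\varepsilon^{-1}e^{-cr/\varepsilon}|f(s,r)-F(s)|\,dr\le C\varepsilon^{1/6}R. \tag{9}
$$

We now split $\langle\Psi_\chi,g\rangle=\iint\chi\omega\,\mathcal Lf\,dr\,ds$ into three parts.

First, $f_r(s,0)=0$, and $\varepsilon\omega_r+\beta\omega$ vanishes except where $\zeta'\neq0$. Two integrations by parts give $\int\omega(-\varepsilon f_{rr}+\beta f_r)dr=\mathsf e$.

Second,

$$
\int\omega(b_1-\beta)f_r\,dr=-\int\{\omega(b_1-\beta)\}_r\,(f-F)\,dr .
$$

The derivative on the right is $O(\varepsilon^{-1}e^{-cr/\varepsilon})$, so this term is $O(\varepsilon^{1/6}R)$ by (9).

Third, the tangential terms equal $\iint f\Theta\,dr\,ds$, where $\Theta=-\varepsilon(G^{-2}\chi\omega)_{ss}-(b_2\chi\omega)_s$. We have

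$$
|\Theta|\le C\{|\chi|+(|w|+\varepsilon)|\chi'|+\varepsilon|\chi''|\}\,\varepsilon^{-1}e^{-cr/\varepsilon}.
$$

By (9), replacing $f$ with $F$ costs at most $C\varepsilon^{1/6}[\chi]R$. Moreover, $\int G^{-2}\omega\,dr=1+O(\varepsilon)$ and $\int b_2\omega\,dr=w+O(\varepsilon)$, both in $C^2$ with respect to $s$. Therefore $\int\Theta\,dr$ differs from $\mathcal A\chi$ by at most $C\sqrt\varepsilon\,[\chi]$ in $L^1(ds)$. Since $|F|\le R$ on the arc, the lemma follows. □

We apply Lemma 4 to three kinds of test functions. Fix $j$, place $a_j$ at $s=0$, orient $I_j^+$ towards $s>0$, and put $W(s)=\int_0^sw$.

*Increments.* For an arc $A=[s_1,s_2]\subset\{a_j\}\cup I_j^+$, set

$$
\chi_A(s)=\frac1\varepsilon\int_A1_{\{t<s\}}e^{-(W(s)-W(t))/\varepsilon}dt,\qquad\Delta_AF=F(s_2)-F(s_1).
$$

We let $A$ vary within a fixed compact arc, and cut $\chi_A$ off smoothly a fixed distance beyond that arc. The cutoff has an exponentially small effect on all quantities below. Arcs on the other side of $a_j$ are treated by reversing the orientation. We write $\Psi_A$ for $\Psi_{\chi_A}$.

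Since $\varepsilon\chi_A'+w\chi_A=1_A$, we have $\mathcal A\chi_A=\delta_{s_2}-\delta_{s_1}$. Since $W(s)-W(t)\ge cs(s-t)$ for $0\le t\le s$, we have

$$
0\le\chi_A\le\frac C{s+\sqrt\varepsilon},\qquad\varepsilon|\chi_A'|\le C .
$$

The kernel $\varepsilon^{-1}w(s)e^{-(W(s)-W(t))/\varepsilon}$ has integral at most one over $s>t$. This gives $\int w\chi_A\le|A|$. Applied to the equation

$$
\varepsilon\chi_A''+w\chi_A'=\delta_{s_1}-\delta_{s_2}-w'\chi_A,
$$

it bounds $\int w|\chi_A'|$, and hence also $\varepsilon\int|\chi_A''|$, by $C(1+\int\chi_A)$. The same bound holds for $\sqrt\varepsilon\int|\chi_A'|$, as one sees by splitting at $s=\sqrt\varepsilon$. Lemma 4 thus yields

$$
|\Delta_AF-\langle\Psi_A,g\rangle|\le C\varepsilon^{1/6}\Big(1+\int\chi_A\Big)(N+\operatorname{osc}_Vf+\mathsf e). \tag{10}
$$

We use (10) in two situations, with norms computed from (8).

1. If $s_1=0$, then $\int\chi_A\le C\log(1/\varepsilon)$ and $\|\Psi_A\|\le C\varepsilon^{-3/4}$. We can take $V\subset B_j$.
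2. If $A$ lies in a fixed compact arc of $I_j^\pm$, then $\int\chi_A\le C$ and $\|\Psi_A\|\le C(|A|/\varepsilon)^{1/2}$. We can take $V\subset B_j^\pm$.

For fixed arcs $A,A'\subset I$, we have $\chi_A\to1_A/|w|$ in $L^2$. Hence

$$
\varepsilon\langle\Psi_A,\Psi_{A'}\rangle\to\mu(A\cap A'),\qquad d\mu=\frac{\beta}{2w^2}\,ds. \tag{11}
$$

*Steps.* Fix short arcs $A_j^\pm$ starting at $a_j$ on its two sides, and put $\Psi_j=\Psi_{A_j^+}-\Psi_{A_j^-}$. The functions $\Psi_j$ have disjoint supports.

Let $\kappa=w'(a_j)$ and $s=\sigma\sqrt{\varepsilon/\kappa}$. By dominated convergence, $\sqrt{\kappa\varepsilon}\,(\chi_{A_j^+}-\chi_{A_j^-})$ converges in $L^2(d\sigma)$ to the odd function

$$
\mathcal D(\sigma)=\int_0^\sigma e^{(t^2-\sigma^2)/2}dt=\int_0^\infty e^{-\xi^2/2}\sin(\sigma\xi)\,d\xi .
$$

The two expressions agree because both solve $\mathcal D'+\sigma\mathcal D=1$ with $\mathcal D(0)=0$. Plancherel's identity gives $\int_{\mathbb R}\mathcal D^2=\pi^{3/2}/2$. By (8),

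$$
\|\Psi_j\|^2\sim\frac{\beta(a_j)}{2\varepsilon}\cdot\frac1{\kappa\varepsilon}\sqrt{\frac\varepsilon\kappa}\cdot\frac{\pi^{3/2}}2=\frac{\varepsilon^{-3/2}}{k_j}. \tag{12}
$$

*Local equilibria.* Let $\chi$ be $e^{-W/\varepsilon}$ times a fixed cutoff near $a_j$, and set $\phi_j=\Psi_\chi/\|\Psi_\chi\|$. Here $\mathcal A\chi$ is exponentially small, $[\chi]\le C\sqrt\varepsilon$, and $\|\Psi_\chi\|\asymp\varepsilon^{-1/4}$. Lemma 4 gives, for a compact $V\subset B_j$,

$$
|\langle\phi_j,g\rangle|\le C\varepsilon^{11/12}(N+\operatorname{osc}_Vf+\mathsf e). \tag{13}
$$

The $\phi_j$ are orthonormal. Their rescaled profiles converge to an even function, so $\langle\phi_l,\Psi_j\rangle=o(\|\Psi_j\|)$ for all $l$ and $j$.

### A.3. Proofs of the results of Section 3

**Proof of Proposition 1:** Let $A=A_j^+\cup A_j^-$. The first situation in (10) gives

$$
\operatorname{osc}_AF\le C\varepsilon^{-1/4}N+C\varepsilon^{1/6}\log(1/\varepsilon)(\operatorname{osc}_Vf+\mathsf e).
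$$

By Lemma 3 with $K=V$, the oscillation on the right can be absorbed on the left. Applying Lemma 3 again, we obtain, for every compact $K\subset B_j$,

$$
\operatorname{osc}_Kf\le C\varepsilon^{-1/4}N+\mathsf e. \tag{14}
$$

It remains to control $\|f\|_\infty$, which appears in $\mathsf e$. Let $U$ be a union of small closed neighbourhoods of the heads, and fix $\gamma>0$. By Assumption 1, for any $\delta>0$ there are finitely many closed discs, each inside $\Omega$ and inside a basin, such that every ball $B(x,\delta)$ with $x\in\bar\Omega$ contains one of them. Taking $\delta$ small, Lemma 1(a) and (b) provide $T$ such that $\mathbb P_x(X_T\in U)\ge e^{-\gamma/\varepsilon}$ for all $x$. Then (5) and Lemma 2(a) give

$$
\|f\|_\infty\le e^{-\gamma/\varepsilon}\max_U|f|+(1-e^{-\gamma/\varepsilon})\|f\|_\infty+C\varepsilon^{-1/2}N .
$$

By (14), $\max_U|f|\le Z+C\varepsilon^{-1/4}N+\mathsf e$. It follows that $\|f\|_\infty\le2Z+e^{2\gamma/\varepsilon}N$ for small $\varepsilon$. Since $\gamma$ is arbitrary, every term $\mathsf e$ satisfies

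$$
|\mathsf e|\le e^{-c/\varepsilon}(Z+N), \tag{15}
$$

with a smaller $c$. This proves (1).

If $K\subset B_j^\pm$, Lemma 3 and the second situation in (10) give

$$
\operatorname{osc}_Kf\le CN+C\varepsilon^{1/6}\operatorname{osc}_{K'}f+\mathsf e
$$

for another compact $K'\subset B_j^\pm$. Apply this inequality twice, and then use (14) and (15). Since $2/6>1/4$, we obtain (2). □

We record two consequences. If $|f|\le R$ at some point of a fixed compact subset of each basin, then (1) implies

$$
Z\le2R+C\eta^{1/4}N. \tag{16}
$$

Moreover, (10) for $A_j^\pm$, combined with (1) and (2), gives

$$
f(q_j^+)-f(q_j^-)=\langle\Psi_j,g\rangle+O(\varepsilon^{-1/6}N+e^{-c/\varepsilon}Z). \tag{17}
$$

The next two lemmas supply fields with small penalty.

**Lemma 5.** *There exist $h_1,\dots,h_m\in\mathcal F$ such that $0\le h_j\le1$, $P_\eta(h_j)\le e^{-c\eta}$, and $|h_j-1_{B_j}|\le e^{-c\eta}$ on each compact subset of $\bigcup_lB_l$. If $\operatorname{dist}(x,B_j)<\delta\le1$, then $h_j(x)\ge e^{-C\delta\eta}$ for large $\eta$, with $C$ independent of $x$ and $\delta$.*

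**Proof.** Choose smooth functions $0\le\gamma_l\le1$, compactly supported in $B_l$ and equal to one near $a_l$. Put $\gamma=\sum_l\gamma_l$. Let $h_j\in\mathcal F$ solve

$$
\mathcal Lh_j+\eta\gamma h_j=\eta\gamma_j .
$$

The Fredholm alternative and the maximum principle give existence, uniqueness, $h_j\ge0$ and $\sum_jh_j=1$. For every $T$, the Feynman–Kac formula reads

$$
h_j(x)=\mathbb E_x\Big[\int_0^T\eta\gamma_j(X_t)e^{-\eta\int_0^t\gamma(X_u)du}dt+e^{-\eta\int_0^T\gamma(X_u)du}h_j(X_T)\Big].
$$

The quantity in brackets lies in $[0,1]$.

Start from a compact subset of $B_l$, with $l\ne j$, and take $T$ large. Outside a negligible event, the process avoids the support of $\gamma_j$ up to time $T$, and spends at least unit time in $\{\gamma_l=1\}$. Hence $h_j\le e^{-c\eta}$ on that compact set. Since $\sum_jh_j=1$, also $h_l\ge1-e^{-c\eta}$ there. Consequently $\mathcal Lh_j=\eta\sum_l\gamma_l(\delta_{jl}-h_j)$ is exponentially small.

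For the last claim, take a closed disc $D\subset\Omega\cap B_j\cap B(x,\delta)$ and $T=\delta$. Then $h_j(x)\ge\frac12e^{-\eta\delta}\,\mathbb P_x(X_\delta\in D)$, and Lemma 1(b) applies. □

**Lemma 6.** *For small $\varepsilon$ and every $g_0\in L^2(\Omega)$, there exists $f\in\mathcal F$ with $Z(f)=0$ and*

$$
\|\mathcal Lf-g_0\|\le C\max_j|\langle\phi_j,g_0\rangle|+C\varepsilon^{1/6}\|g_0\| .
$$

**Proof.** If $Z(f)=0$, then (13), (1) and (15) give

$$
|\langle\phi_j,g\rangle|\le C\varepsilon^{2/3}N=C\varepsilon^{1/6}\|g\|. \tag{18}
$$

Consider the map

$$
(f,\xi)\mapsto\Big(\mathcal Lf-\sum_j\xi_j\phi_j,\ (f(a_j))_j\Big)
$$

from $\mathcal F\times\mathbb R^m$ to $L^2(\Omega)\times\mathbb R^m$. It is a finite-rank perturbation of $(f,\xi)\mapsto(\mathcal Lf,\xi)$, and so is Fredholm of index zero. On its kernel, (18) gives $|\xi|\le C\varepsilon^{1/6}|\xi|$. Thus $\xi=0$, and $f$ is a constant vanishing at the heads. The map is therefore bijective.

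For the preimage of $(g_0,0)$, (18) gives $|\xi_j|\le|\langle\phi_j,g_0\rangle|+C\varepsilon^{1/6}(\|g_0\|+|\xi|)$. This proves the claim. □

**Proof of Proposition 2:** Let $f(q_j^\pm)=z_j^\pm$. By (12) and Bessel's inequality,

$$
\sum_jk_j\langle\Psi_j,g\rangle^2\le(1+o(1))\varepsilon^{-3/2}\|g\|^2=(1+o(1))\sqrt\eta\,N^2 .
$$

Combining this with (16) and (17), we get

$$
\Big\{\sum_jk_j(z_j^+-z_j^-)^2\Big\}^{1/2}\le(1+o(1))\eta^{1/4}N+e^{-c\eta}|z| .
$$

Since $P_\eta(f)=\eta N^2$, this is the lower bound.

For the upper bound, apply Lemma 6 to $\Psi_j/\|\Psi_j\|^2$. We obtain $u_j\in\mathcal F$ with

$$
Z(u_j)=0,\qquad\big\|\mathcal Lu_j-\Psi_j/\|\Psi_j\|^2\big\|=o(\varepsilon^{3/4}),\qquad N(u_j)=O(\varepsilon^{1/4}).
$$

By (1), the values $u_j(q_l^\pm)$ are bounded. By (17), $u_j(q_l^+)-u_j(q_l^-)\to\delta_{jl}$.

For $f=\sum_j\xi_jh_j+\sum_jt_ju_j$, the interpolation conditions take the matrix form

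$$
z^-=(\mathrm{Id}+O(e^{-c\eta}))\xi+O(1)t,\qquad z^+-z^-=O(e^{-c\eta})\xi+(\mathrm{Id}+o(1))t .
$$

This system has a solution with $|\xi|\le C|z|$ and $t=(\mathrm{Id}+o(1))(z^+-z^-)+O(e^{-c\eta}|z|)$. By (12) and Lemma 5,

$$
P_\eta(f)^{1/2}\le(1+o(1))\eta^{1/4}\Big(\sum_jk_jt_j^2\Big)^{1/2}+e^{-c\eta}|z|,
$$

which gives the upper bound. □

**Proof of Corollary 1:** From $J(\hat f)\le J(0)\le R$ we obtain

$$
N(\hat f)^2\le\frac{2R}{\lambda\eta},\qquad\frac1n\sum_i|\hat f(p_i)|\le C. \tag{19}
$$

Each of the given compact sets therefore contains a location at which $|\hat f|\le C$. Now apply (16), (1) and (2). □

### A.4. Proofs of the results of Sections 4 and 5

For fixed data, (19) shows that the fitted values $\hat f(p_i)$ are bounded.

**Proof of Theorem 1:** By Corollary 1, along a subsequence $\hat f$ converges locally uniformly on each $B_j$ to a constant $z_j$. For any $z'\in\mathbb R^m$, compare $\hat f$ with $\sum_jz_j'h_j$. By Lemma 5 and the condition $\log\lambda=o(\eta)$, the penalty term of this competitor tends to zero. Hence

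$$
\sum_j\sum_{p_i\in B_j}\rho_\alpha(y_i-z_j)\le\sum_j\sum_{p_i\in B_j}\rho_\alpha(y_i-z_j').
$$

Each $z_j$ is therefore a sample quantile of its basin. □

**Proof of Theorem 2:** Choose the $q_j^\pm$ among the data locations. By Corollary 1, along a subsequence $\hat f$ converges locally uniformly on each half-basin to a constant $z_j^\pm$. By Proposition 2, $\liminf J(\hat f)$ is at least the value of (3) at $z$.

Given $z'\in\mathbb R^{2m}$, let $f$ attain $Q_\eta(z')$. Then $N(f)=O(\eta^{-1/4})$, and $Z(f)=O(1)$ by (16). By (2), $f$ converges on each half-basin to the corresponding entry of $z'$. By Proposition 2, $J(f)$ converges to the value of (3) at $z'$. Since $J(\hat f)\le J(f)$, the vector $z$ minimises (3). □

**Proof of Theorem 3:** Consider first any family $f$ with $N=O(1)$ and $Z=O(\eta^{1/4})$. By (15), all terms $\mathsf e$ tend to zero. By (2) and (10), uniformly over arcs $A$ in a compact subset of $I$,

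$$
\Delta_AF=\langle\Psi_A,g\rangle+o(1),\qquad|\Delta_AF|\le C|A|^{1/2}+o(1). \tag{20}
$$

At a direct point $p$, apply (5) with $\sigma=\tau\wedge T$ and $T$ large. The last claim of Lemma 2, property (H) and the second bound in (20) give

$$
f(p)=F(p^*)+o(1). \tag{21}
$$

*Lower bound.* Let $\theta>0$. By (19) and (16), the family $\hat f$ is of the type just considered. By (21), its trace is bounded at one point of each $I_j^\pm$. By (20) and the Arzelà–Ascoli argument, along a subsequence the trace converges locally uniformly on $I$ to a continuous function $\varphi$. By (21), $\hat f(p)\to\varphi(p^*)$ at every direct point.

For any finite family of non-overlapping compact arcs in $I$, (11), (20) and Bessel's inequality give

$$
\liminf N(\hat f)^2\ge\sum_A\frac{(\Delta_A\varphi)^2}{\mu(A)} .
$$

Take the supremum over such families. By F. Riesz's characterisation of functions with square-integrable derivative, $\varphi\in H^1_{\rm loc}(I)$ and

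$$
\liminf N(\hat f)^2\ge\int\Big(\frac{d\varphi}{d\mu}\Big)^2d\mu=2\mathcal E(\varphi).
$$

Since $\frac\lambda2P_\eta=\frac{\lambda\eta}2N^2$, we conclude that $\liminf J(\hat f)$ is at least the value of (4) at $\varphi$.

*Upper bound.* Let $\tilde\varphi$ be any function with $\mathcal E(\tilde\varphi)<\infty$. Let $A$ range over the arcs between consecutive distinct entry points of the data within each $I_j^\pm$. Put

$$
g_0=\varepsilon\sum_A\frac{\Delta_A\tilde\varphi}{\mu(A)}\,\Psi_A .
$$

By (11) and the Cauchy–Schwarz inequality,

$$
\langle\Psi_A,g_0\rangle\to\Delta_A\tilde\varphi,\qquad
\varepsilon^{-1}\|g_0\|^2\to\sum_A\frac{(\Delta_A\tilde\varphi)^2}{\mu(A)}\le2\mathcal E(\tilde\varphi).
$$

The support of $g_0$ stays away from the heads. Hence $\langle\phi_j,g_0\rangle$ is exponentially small, and $\langle\Psi_j,g_0\rangle=O(1)$ by (8).

Lemma 6 provides $f_0$ with $Z(f_0)=0$ and $\|\mathcal Lf_0-g_0\|=o(\sqrt\varepsilon)$. By (20) and (21), for any two data locations in the same half-basin,

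$$
f_0(p_i)-f_0(p_{i'})\to\tilde\varphi(p_i^*)-\tilde\varphi(p_{i'}^*).
$$

It remains to adjust the level of each half-basin. Choose the $q_j^\pm$ among the data locations, and set $z_j^\pm=\tilde\varphi((q_j^\pm)^*)-f_0(q_j^\pm)$. By (1), $|z|=O(\eta^{1/4})$. By (12) and (17), $z_j^+-z_j^-=o(\eta^{1/4})$.

Let $f_1$ attain $Q_\eta(z)$. Proposition 2 gives $N(f_1)\to0$. By (16) and (2), the oscillation of $f_1$ on compact subsets of each half-basin tends to zero. Therefore $f=f_0+f_1$ satisfies

$$
f(p_i)\to\tilde\varphi(p_i^*)\quad\text{for all }i,\qquad\limsup N(f)^2\le2\mathcal E(\tilde\varphi).
$$

Comparing $J(\hat f)$ with $J(f)$ shows that $\varphi$ minimises (4).

Finally, let $\lambda\eta\to0$ and let the entry points be distinct. Apply the same construction to a function with $\tilde\varphi(p_i^*)=y_i$ for all $i$. Then $J(\hat f)\le J(f)\to0$, and so $\hat f(p_i)\to y_i$. □

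**Proof of Theorem 4:** Let $M_0$ be the minimum of $n^{-1}\sum_{i\ge2}\rho_\alpha(y_i-f(p_i))$ over functions that are constant on each basin, attained at the values $z_2,\dots,z_m$. Let $M_1$ be the corresponding minimum with the term $i=1$ included. The hypothesis on $y_1$ means that $M_1>M_0$.

By Lemma 5, there exists $c_0>0$, independent of $p_1$, such that $P_\eta(h_1)\le e^{-c_0\eta}$ and $h_1(p_i)\le e^{-c_0\eta}$ for $i\ge2$. Moreover, $h_1(p_1)\ge e^{-C\delta\eta}$. Choose $\delta\le1$ with $2C\delta<c_0$. Then $\tilde h=h_1/h_1(p_1)$ equals one at $p_1$, tends to zero at the other locations, and has penalty tending to zero.

Put $f_0=\sum_{j\ge2}z_jh_j$. Comparison with $f_0+(y_1-f_0(p_1))\tilde h$ gives $\limsup J(\hat f)\le M_0$.

On the other hand, (19) gives $\eta^{1/4}N(\hat f)\to0$. By (1), there exists $c_1>0$ such that

$$
|\hat f(p_i)-\hat f(a_j)|\le o(1)+e^{-c_1\eta}Z(\hat f)\qquad\text{whenever }p_i\in B_j .
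$$

If $Z(\hat f)\le e^{c_1\eta/2}$ along a sequence, then $\liminf J(\hat f)\ge M_1$ along it, a contradiction. Hence $Z(\hat f)>e^{c_1\eta/2}$ for all large $\eta$.

The same display shows that $|\hat f(a_j)|=o(Z(\hat f))$ for $j\ge2$, so that $Z(\hat f)=|\hat f(a_1)|$. By (1), $|\hat f|\ge Z(\hat f)/2$ on each compact subset of $B_1$, for all large $\eta$. □

**Proof of Corollary 2:** The squared singular value is the minimum of $P_\eta(f)/\|f-\bar f\|^2$ over non-constant $f\in\mathcal F$, where $\bar f$ is the mean of $f$. Here $B_1=\bar\Omega$, and the half-basins are the two half-discs.

Consider a family with $P_\eta(f)=O(\sqrt\eta)$, and subtract constants so that $Z=0$. By (1) with $K=\bar\Omega$, the family is uniformly bounded. By (2), along a subsequence it converges on the half-discs to constants $z^\pm$. Dominated convergence gives $\|f-\bar f\|^2\to\frac\pi4(z^+-z^-)^2$.

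Apply this first to the field attaining $Q_\eta$ for a unit step, and then to the normalised singular function. By Proposition 2, the minimum is asymptotic to $4k_1\sqrt\eta/\pi=16\pi^{-5/2}\sqrt\eta$. □
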